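# Smaller Formulations for Exact Knapsack Separation with Repeated or Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd formulated the separation problem for the 0-1 knapsack polyhedron $\mathcal P$, with $n$ items, positive integer weights and capacity $b$, as a linear program of size $O(nb)$. It is shown that if there are $d$ distinct weights, the largest being $W$, then size $(n+d\min\{b,W^2\})^{1+o(1)}$ suffices. In particular, size $(n+W^3)^{1+o(1)}$ suffices for every capacity. The formulation is exact and explicit, and its constraint matrix does not depend on the point being separated. Its primal polyhedron projects onto $\mathcal P$, and its dual polyhedron projects onto the normalized valid inequalities for $\mathcal P$. The gain is asymptotic, and it requires $d$ to be well below $n$ or $b$ to be well above $W^2$.

## 1 Introduction

Many of the cutting planes used in integer programming come from a single row of the constraint matrix, an approach whose strength was established by Crowder, Johnson, and Padberg [11]. To extract everything such a row has to offer, one must solve the *exact separation problem* for its knapsack polyhedron $\mathcal P$. A point $\hat x$ is given, and a valid inequality violated by $\hat x$ must be found whenever one exists.

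Boyd [8] showed that a linear program with $O(nb)$ variables and constraints solves this problem, where $n$ is the number of items and $b$ is the capacity. His program is a flow problem, with side constraints, on the graph of the usual dynamic programming recursion (see also Martin, Rardin, and Campbell [20]). Its primal and dual polyhedra project onto $\mathcal P$ and its polar.

Later work has concentrated on lower bounds and relaxations. Pokutta and Van Vyve [22] and Avis and Tiwary [2] proved that no formulation of size polynomial in $n$ exists. Pelleriti and Pokutta [21] recently raised the lower bound to $2^{\Omega(n)}$. Their weights are $2^{O(n)}$, so some fixed power of the largest weight $W$ is unavoidable. Bienstock [7] gave approximate formulations. Hojny and Roy [16] observed that the number $d$ of distinct weights is often very small in practice, and they used sorting networks to formulate classes of lifted cover inequalities in that case.

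The *optimization* problem, meanwhile, can now be solved much faster than by the $O(nb)$ recursion. Items of equal weight can be processed together by a concave convolution [1] [18], which gives time roughly $n+db$; see Axiotis and Tzamos [3]. Combining this with the proximity theorem of Eisenbrand and Weismantel [12], Polak, Rohwedder, and Węgrzycki [23] obtained time $O(n+W^3)$. Bringmann [9] and Jin [17] reached $n+W^2$ up to logarithmic factors, and further progress is reported by Zhou [24]. These algorithms do not translate into formulations as the plain recursion does. They sort by profit and use the objective function to decide which states and transitions to examine, whereas a formulation must serve all objective functions at once. We know of no published exact formulation attaining any of these bounds.

In this paper we show that the bounds $n+db$ and $n+W^3$ hold for formulations, up to subpolynomial factors. Section 2 gives a formulation of size $(n+db)\,n^{o(1)}$. Section 3 gives one of size $(n+dW^2)(nW)^{o(1)}$. Section 4 shows that the smaller of the two has the separation and projection properties of Boyd's program. For example, with $W^2$ items whose weights are spread evenly over $1,\dots,W$, and with a capacity of half the total weight, the size falls from order $W^5$ to $W^{3+o(1)}$. Nothing is gained when $d$ is of order $n$ and $b=O(W^2)$.

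The main new tool is a linear system of almost linear size that does the work of a concave convolution for all concave functions simultaneously. A second new step replaces the range $0,\dots,b$ of partial weights by logarithmically many short cycles that check one another. We borrow Goemans' use of sorting networks [13], and the combination of congruences with a Lagrange multiplier due to Gomory [14] and Bell and Shapiro [5]. Other standard ingredients are credited where they appear.

## 2 The Problem Reformulation

We consider the problem
$$
(K)\qquad \max\ cx\quad\text{s.t.}\quad ax\le b,\quad x\in\{0,1\}^n,
$$
where $b$ and the $a_j\le b$ are positive integers and $c$ is real. Let $\mathcal P$ be the convex hull of its feasible solutions $x^1,x^2,\dots$. Let $\mathcal W$ be the set of distinct weights, with $d=|\mathcal W|$ and $W=\max\mathcal W$. The $n_w$ items of weight $w$ form *class* $w$. Logarithms are to base 2, and $z^+=\max\{z,0\}$.

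As in [8], separation is expressed by the dual pair
$$
(C)\qquad \min\ \Big\|\hat x-\sum_i y_ix^i\Big\|_1\quad\text{s.t.}\quad \sum_i y_i=1,\quad y\ge0,
$$
$$
(D)\qquad \max\ \mu\hat x+\sigma\quad\text{s.t.}\quad \mu x^i+\sigma\le0\ \text{ for all } i,\quad -1\le\mu_j\le1 .
$$
A *formulation* of $\mathcal P$ is a linear system in $x$ and auxiliary variables whose projection onto $x$ is $\mathcal P$. Its *size* is its total number of variables, constraints and nonzero coefficients.

Treating a class as a single stage of the dynamic program does not by itself help, since a state then has up to $n_w+1$ outgoing edges. We shall avoid edge variables, and record only the distributions of the old state, the new state, and their difference.

A *triple of order $N$* is a triple $T=(p,q,r)$ of nonnegative vectors, with $p,q$ indexed by $0,\dots,N-1$ and $r$ by $-N+1,\dots,N-1$, such that
$$
\sum_i p_i=\sum_j q_j=\sum_k r_k=:|T|,\qquad \sum_j jq_j-\sum_i ip_i=\sum_k kr_k. \tag{1}
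$$
The triples of unit vectors $(e_i,e_j,e_{j-i})$ are called *elementary*.

Fix an integer $B\ge2$, and call the pairs $(I,J)\in\{0,\dots,B-1\}^2$ *blocks*. For each $s=1,\dots,84$, partition the blocks into *lines*, two blocks being on the same line if their difference is an integer multiple of $(3,-3s)$. Every block is on 84 lines, and two distinct blocks share at most one. The block of least $I$ on a line has $I<3$ or $J\ge B-3s$, so there are $O(B)$ lines in all.

We define a cone $\mathcal C_N$ for each power $N$ of $B$. The cone $\mathcal C_1$ consists of all triples of order 1. For $N=BL$, a triple $T$ belongs to $\mathcal C_N$ if there are triples $T^\beta$ of order $L$, one for each block $\beta=(I,J)$, such that

1. $T$ is the sum of the $T^\beta$ after the indices of their three parts are increased by $IL$, $JL$ and $(J-I)L$, respectively; and
2. for every line, the sum of the unshifted $T^\beta$ over that line belongs to $\mathcal C_L$.

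The saving comes from imposing the recursive constraint on $O(B)$ lines instead of $B^2$ blocks. By induction $\mathcal C_N$ contains every elementary triple: one $T^\beta$ is elementary and the others vanish. Also by induction, $\mathcal C_N$ is invariant under the reflection $(i,j,k)\mapsto(N-1-i,\,N-1-j,\,-k)$.

The size $f(N)$ of this system satisfies $f(N)\le O(B)f(N/B)+O(BN)$, so $f(B^h)\le 2^{O(h)}B^{h+1}$. Given $k\ge1$, take $h=\lceil\sqrt{\log 2k}\,\rceil$ and $B=2^h$. Then $2k\le B^h\le 2k\cdot4^h$, and we obtain
$$
\text{a cone }\mathcal C_N\text{ with }N\ge 2k\text{ and size }k\,2^{O(\sqrt{\log 2k})}. \tag{2}
$$

Some terminology is needed to describe the inequalities this cone satisfies. A *placement* is a pair of integers $(u,v)$. It places $p$ on the interval $[u,u+N-1]$ and $q$ on $[v,v+N-1]$, and it associates the displacement $z_k=v-u+k$ with $r_k$. Its *span* is the smallest interval containing both intervals.

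A *staircase* is a function $F:\mathbb Z\to\mathbb Z$ with $F(s+1)-F(s)\in\{0,1\}$. The step $[s,s+1]$ is *rising* if this difference is 1 and *flat* otherwise. The staircase $\tilde F(s)=s-F(s)$ exchanges the two kinds of step. By (1), every triple satisfies
$$
\sum_k r_kz_k+\sum_i p_iF(u+i)-\sum_j q_jF(v+j)=\sum_j q_j\tilde F(v+j)-\sum_i p_i\tilde F(u+i). \tag{3}
$$

**Lemma 1** *Let $T\in\mathcal C_N$, let $(u,v)$ be a placement, and let $F$ be a staircase with at most $m$ rising steps in the span. Then, for either sign,*
$$
\Lambda^\pm(T):=\sum_k r_k\min\{(\pm z_k)^+,6m\}\ \pm\Big(\sum_i p_iF(u+i)-\sum_j q_jF(v+j)\Big)\ \ge\ 0 .
$$

*Proof.* Reflecting $T$, negating all positions and replacing $F(s)$ by $-F(-s)$ exchanges the two signs. It therefore suffices to treat $\Lambda^+$, assuming both inequalities for smaller orders. For $N=1$ the claim follows from $F(v)-F(u)\le\min\{(v-u)^+,m\}$.

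Let $N=BL$. Give the block $\beta=(I,J)$ the placement $(u+IL,v+JL)$ and the offset $\delta_\beta=v-u+(J-I)L$. Then $\Lambda^+(T)=\sum_\beta\lambda_\beta$, where $\lambda_\beta$ is the same expression, with the same $F$ and $m$, for $T^\beta$ in its placement. Call $\beta$ *near* if $|\delta_\beta|<2L$ and *far* otherwise. For an interval $G$, let $\omega(G)$ be the smaller of its numbers of rising and flat steps.

Consider first a far block $\gamma$. Let its *gap* $G_\gamma$ run from the top of the lower of its two intervals to the bottom of the upper one. We claim that
$$
\lambda_\gamma\ge\omega(G_\gamma)\,|T^\gamma|. \tag{4}
$$
There are three cases.

- If $\delta_\gamma\le-2L$, the first sum vanishes and $p$ is placed above $q$. So $\lambda_\gamma$ is at least $|T^\gamma|$ times the number of rising steps in the gap.
- If $\delta_\gamma\ge2L$ and $\delta_\gamma+L\le6m$, each minimum equals $z_k$. By (3), $\lambda_\gamma$ is at least $|T^\gamma|$ times the number of flat steps in the gap.
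- If $\delta_\gamma\ge2L$ and $\delta_\gamma+L>6m$, then $z_k>\delta_\gamma-L\ge(\delta_\gamma+L)/3>2m$ for all $k$. So $\lambda_\gamma\ge(2m-m)|T^\gamma|$, and $m\ge\omega(G_\gamma)$.

Next consider a near block $\beta$. Its span $S_\beta$ has $|\delta_\beta|+L-1<3L$ steps. Put $m_\beta=\omega(S_\beta)\le m$. We define a linear function $\Lambda_\beta$ on triples of order $L$, using the placement of $\beta$.

- If at most half the steps of $S_\beta$ are rising, let $\Lambda_\beta$ be $\Lambda^+$ formed with $F$ and $m_\beta$. Clearly $\lambda_\beta\ge\Lambda_\beta(T^\beta)$.
- Otherwise let $\Lambda_\beta$ be $\Lambda^-$ formed with $\tilde F$ and $m_\beta$. Now $S_\beta$ has fewer than $2m$ steps, so $|z_k|<2m$ and each minimum in $\lambda_\beta$ equals $z_k^+=z_k+(-z_k)^+$. By (3), again $\lambda_\beta\ge\Lambda_\beta(T^\beta)$.

In both cases $\Lambda_\beta\ge0$ on $\mathcal C_L$ by induction. Moreover $\Lambda_\beta(T')\le7m_\beta|T'|$ for every triple $T'$ of order $L$, because the staircase used varies by $m_\beta$ on $S_\beta$.

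Let $\gamma\ne\beta$ share a line with the near block $\beta$. In passing from $\beta$ to $\gamma$, one interval moves up by at least $3L$ and the other moves down by at least $3L$. Hence $\gamma$ is far and $S_\beta\subseteq G_\gamma$. Applying $\Lambda_\beta$ to the sum over the line gives $\lambda_\beta\ge-7m_\beta\sum_\gamma|T^\gamma|$, where $\gamma$ ranges over the other blocks of the line. The 84 lines through $\beta$ meet only in $\beta$, so averaging over them gives
$$
\lambda_\beta\ge-\frac{m_\beta}{12}\sum_{\gamma\text{ far}:\ S_\beta\subseteq G_\gamma}|T^\gamma|. \tag{5}
$$

Near blocks have at most four values of $J-I$. For each value their spans are translates of one another by distinct multiples of $L$, so a step lies in at most three of them. Thus a step lies in at most 12 spans of near blocks. Counting rising and flat steps separately, we get
$$
\sum_{\beta\text{ near}:\ S_\beta\subseteq G_\gamma}m_\beta\le12\,\omega(G_\gamma)
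$$
for every far $\gamma$. Adding (4) over far blocks and (5) over near blocks now gives $\Lambda^+(T)\ge0$. $\square$

The truncation at $6m$ was needed only for the induction. We use Lemma 1 through the following consequence, whose proof rests on the classical monotone coupling of two distributions.

**Lemma 2** *Let $(p,q,r)\in\mathcal C_N$ have mass 1. There are jointly distributed random variables $X,X'$ with distributions $p,q$ such that $\mathbb E\,\varphi(X'-X)\le\sum_k r_k\varphi(k)$ for every convex $\varphi:\mathbb Z\to\mathbb R$.*

*Proof.* Obtain $X$ and $X'$ by applying the quantile functions of $p$ and $q$ to the same uniform random variable. On the relevant range, $\varphi$ is an affine function plus a nonnegative combination of functions $(k-t)^+$ with $t$ an integer. Affine functions give equality by (1).

Fix $t$ and put $X''=X'-t$. For each integer $s$ the events $\{X>s\}$ and $\{X''>s\}$ are nested, so
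$$
\mathbb E(X''-X)^+=\sum_s\Pr(X\le s<X'')=\sum_s\big(\Pr(X''>s)-\Pr(X>s)\big)^+ .
$$
Let $F$ rise exactly on the steps $[s,s+1]$ whose summand is positive. The last sum equals $\mathbb EF(X'')-\mathbb EF(X)$. By Lemma 1 with the placement $(0,-t)$, this is at most $\sum_k r_k(k-t)^+$. $\square$

We now return to the knapsack. For each class $w$ introduce a probability vector $r^w$ on $\{0,\dots,n_w\}$, representing the number of items chosen from the class. Following Goemans [13], we tie it to $x$ with a sorting network, for instance Batcher's [4], which has $O(n_w\log^2 2n_w)$ comparators. The inputs are the variables $x_j$ of the class, and the $i$th output in decreasing order is set equal to $\sum_{k\ge i}r^w_k$. (Taking differences makes these equations sparse.) A comparator with inputs $\xi,\xi'$ and outputs $\zeta,\zeta'$ contributes
$$
\zeta+\zeta'=\xi+\xi',\qquad \zeta\ge\xi,\qquad \zeta\ge\xi'.
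$$
We call these the *sorting constraints*. A binary input with $k$ ones satisfies them with $r^w=e_k$.

In any solution, $(\xi,\xi')$ is a convex combination of $(\zeta,\zeta')$ and $(\zeta',\zeta)$. The input vector is therefore a convex combination of permutations of the output vector. Let $\Phi_w(k)$ be the sum of the $k$ largest $c_j$ in class $w$, a concave function of $k$. The rearrangement inequality gives
$$
\sum_{j:\,a_j=w}c_jx_j\le\sum_k r^w_k\,\Phi_w(k). \tag{6}
$$

It remains to define a stage of the dynamic program. The state set $Z$ is either $\{0,\dots,b\}$, in which case we put $k_w=\min\{n_w,\lfloor b/w\rfloor\}$, or a cyclic group $\mathbb Z_M$, in which case we put $k_w=n_w$. Partition $Z$ into as few *runs* $s,s+w,s+2w,\dots$ of at most $k_w$ states as possible.

A *$w$-layer* from $\pi\in\mathbb R^Z$ to $\pi'\in\mathbb R^Z$ has one triple $(p,q,r)\in\mathcal C_N$ for each run, with $\mathcal C_N$ given by (2) for $k=k_w$. For the run beginning at $s$, index $i$ of $p$ and $q$ stands for the state $s+iw$. The constraints are these.

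- The vector $p$ agrees with $\pi$ on the indices of its run and vanishes at later indices.
- The vector $q$ vanishes at indices that stand for no state of $Z$. Each entry of $\pi'$ is the sum, over all runs, of the entries of $q$ that stand for that state.
- The vectors $r$ sum to $r^w$, and they and $r^w$ vanish outside $\{0,\dots,k_w\}$.

If $0\le k\le k_w$ and $s,s+kw\in Z$, then $\pi=e_s$, $\pi'=e_{s+kw}$, $r^w=e_k$ is feasible, using one elementary triple. There are at most $(b+1)/k_w+w$ runs for the first state set and $M/n_w+\gcd(w,M)$ for the second. The size of a layer is therefore, respectively,
$$
b\,2^{O(\sqrt{\log 2n_w})}\qquad\text{or}\qquad\big(M+n_w\gcd(w,M)\big)\,2^{O(\sqrt{\log 2n_w})}. \tag{7}
$$

**Lemma 3** *Let $w_1,\dots,w_d$ be any ordering of $\mathcal W$. Suppose that the sorting constraints hold, that $\pi^0=e_0$, and that a $w_i$-layer leads from $\pi^{i-1}$ to $\pi^i$ for each $i$. Then for every $c$ there is a random $Y\in\{0,1\}^n$ with $\mathbb E\,cY\ge cx$ such that, for each $i$, the weight of $Y$ in classes $w_1,\dots,w_i$ (modulo $M$ in the cyclic case) has distribution $\pi^i$.*

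*Proof.* Layers conserve mass, so each $\pi^i$ is a probability vector. In layer $i$, apply Lemma 2 to each nonzero triple after normalizing it, and mix the results according to the masses. This gives a random pair $(S,K_i)$ such that $S$ has distribution $\pi^{i-1}$, $S+w_iK_i$ has distribution $\pi^i$, and $\mathbb E\varphi(K_i)\le\sum_k r^{w_i}_k\varphi(k)$ for all convex $\varphi$.

Taking for $\varphi$ the distance to $[0,k_{w_i}]$ shows that $0\le K_i\le k_{w_i}$. Taking a convex extension of $-\Phi_{w_i}$ shows that $\mathbb E\Phi_{w_i}(K_i)\ge\sum_k r_k^{w_i}\Phi_{w_i}(k)$.

Starting from state 0, draw each $K_i$ from its conditional distribution given the current state, and add $w_iK_i$ to the state. Let $Y$ choose the $K_i$ most profitable items of class $w_i$. The states have the required distributions, and (6) gives $\mathbb E\,cY\ge cx$. $\square$

**Theorem 1** *The polyhedron $\mathcal P$ has a formulation of size $(n+db)\,2^{O(\sqrt{\log 2n})}$, which can be written down in time polynomial in this bound.*

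*Proof.* Take the system of Lemma 3 with $Z=\{0,\dots,b\}$ and any ordering. Its size follows from (7), and its description is explicit. Every feasible solution of (K) extends to a solution of the system in which the $r^w$ and $\pi^i$ are unit vectors.

Conversely, let $x$ be part of a solution and let $c$ be arbitrary. The vector $Y$ of Lemma 3 has total weight in $Z$, so it is feasible for (K). Hence $cx\le\mathbb E\,cY\le\max\{cy:y\in\mathcal P\}$. Since this holds for all $c$, we have $x\in\mathcal P$. $\square$

## 3 Removing the Capacity

If $b<5W^2$, Theorem 1 already gives the size we seek, and if $\sum_j a_j\le b$, then $\mathcal P$ is a cube. In the remaining case, add $5W^2$ items of weight 1 and let $\mathcal Q$ be the convex hull of the binary solutions of $ax=b$ in the enlarged instance. Every maximal feasible solution of (K) has slack less than $W$, so it extends to such a solution. Thus $\mathcal P$ consists of the nonnegative vectors dominated, on the original coordinates, by a point of $\mathcal Q$.

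It therefore suffices to formulate $\mathcal Q$. The enlargement changes $n+dW^2$ by at most a constant factor, and we use the same notation for the enlarged instance. Its total weight $A$ satisfies $5W^2\le b\le A-5W^2$.

Let $\ell=\lceil\log A\rceil+1$, and let $p_1,\dots,p_\ell$ be the first $\ell$ odd primes. Their product $\Pi$ exceeds $2A$. Put $R=28\ell^2W^2$, choose a prime $H$ with $2R<H\le4R$, and let
$$
M_\nu=2Hp_\nu,\qquad \nu=1,\dots,\ell .
$$
We shall track partial weights modulo each $M_\nu$ separately. What this loses is divisibility information: in a solution of $ax=b$, the chosen items whose weights are not multiples of $g$ have total weight congruent to $b$ modulo $g$. We restore this information for every *divisor* $g$, meaning a positive integer that divides some weight. Write $V_g=\{w\in\mathcal W:g\mid w\}$.

**The order graph.** Different divisors require the classes to be processed in different orders, and a standard divide-and-conquer device lets these orders share layers. The vertices of the *order graph* are subsets of $\mathcal W$, regarded as the classes not yet processed. To *join* $V$ to $V'\subseteq V$ is to add the path that deletes the elements of $V\setminus V'$ one at a time, in increasing order.

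Consider the intervals $I$ obtained by repeatedly halving $\{1,\dots,2^{\lceil\log W\rceil}\}$, and put
$$
V_{g,I}=\{w\in\mathcal W:\ gp\mid w\text{ for some prime }p\in I\}.
$$
For each divisor $g$, join $V_g$ to $\emptyset$ and to the set $V_{g,I}$ of the whole interval. Also join each $V_{g,I}$ to $V_{g,I'}$ for both halves $I'$ of $I$. The graph then has a path from $V_g$ to $V_{gp}$ whenever $p$ is prime and $gp$ is a divisor.

A weight $w$ has at most $\log W$ prime factors, and each lies in $O(\log 2W)$ intervals. Hence $w$ is deleted by $O(\tau(w)\log^2 2W)$ edges, where $\tau(w)$ is its number of divisors.

**The divisibility tests.** The *word* of an integer $s\in[0,A]$ is $(t_0,t_1,\dots,t_\ell)$, where
$$
t_0=s\bmod 2H,\qquad t_\nu=\lfloor s/H\rfloor\bmod 2p_\nu\quad(\nu\ge1).
$$
Both $t_0$ and $t_\nu$ are determined by $s\bmod M_\nu$. The next lemma uses the explicit form of the Chinese remainder theorem (see [6]).

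**Lemma 4** *For each divisor $g$ there is a layered network with $W^2\ell^{O(1)}$ edges, whose source-sink paths spell sequences $(t_0,\dots,t_\ell)$, with two properties. On every path, $t_1,\dots,t_\ell$ have the parity of $\lfloor t_0/H\rfloor$. The word of $s\in[0,A]$ is spelled by a path if and only if $s\equiv b\pmod g$.*

*Proof.* Write $s=t_0+2Hs'$. Then $0\le s'<\Pi/2$ and $s'\bmod p_\nu=\lfloor t_\nu/2\rfloor$. Let $\alpha_\nu\in\{0,\dots,p_\nu-1\}$ solve $\alpha_\nu\Pi/p_\nu\equiv\lfloor t_\nu/2\rfloor\pmod{p_\nu}$. Then
$$
s'=\sum_\nu\alpha_\nu\Pi/p_\nu-\kappa\Pi
$$
for an integer $\kappa$, and $\sum_\nu\alpha_\nu/p_\nu\in[\kappa,\kappa+\frac12)$. Rounding each term up to a multiple of $1/(2\ell)$ adds less than $\frac12$ in total, so
$$
\kappa=\Big\lfloor\frac1{2\ell}\sum_\nu\lceil2\ell\alpha_\nu/p_\nu\rceil\Big\rfloor .
$$

Read the letters in order, rejecting a letter of the wrong parity. Store the required parity, the running value of $t_0+2H\sum_\nu\alpha_\nu\Pi/p_\nu$ modulo $g$, and the running value of $\sum_\nu\lceil2\ell\alpha_\nu/p_\nu\rceil$. The final state determines $s\bmod g$ by the formulas above, and it is connected to the sink if this residue is that of $b$. The first layer has $2H$ edges, and each later layer has $O(g\ell^2p_\ell)$. $\square$

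**The formulation.** The system $(Q)$ consists of the following constraints.

1. The equation $ax=b$ and the sorting constraints.
2. For each $\nu$, a vector $\pi^{V,\nu}$ on $\mathbb Z_{M_\nu}$ at every vertex $V$ of the order graph, with $\pi^{\mathcal W,\nu}=e_0$ and $\pi^{\emptyset,\nu}=e_{b\bmod M_\nu}$. For every edge from $V$ to $V\setminus\{w\}$ there is a $w$-layer from $\pi^{V,\nu}$ to $\pi^{V\setminus\{w\},\nu}$. All $w$-layers use the same $r^w$.
3. For each divisor $g$, a unit flow in the network of Lemma 4. For every $\nu$, the distribution of the letter $t_0$ under this flow equals the one induced by $\pi^{V_g,\nu}$, and so does the distribution of the letter $t_\nu$.

Every binary solution of $ax=b$ extends to a solution of $(Q)$. Concentrate $r^w$ at its count in class $w$ and $\pi^{V,\nu}$ at its weight in the classes outside $V$. Send the flow for $g$ along the word of its weight outside $V_g$.

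For the converse we need a fact about subset sums. Results of this type are well known; see Lev [19] and Bringmann and Wellnitz [10]. We prove the form required, using the familiar balanced ordering of positive and negative steps (compare [12]).

**Lemma 5** *Let $E$ be a set of items of total weight $a(E)\ge10W^2$. There is a divisor $g$ with the following property. If an integer $t\in[4W^2,\,a(E)-4W^2]$ is congruent modulo $g$ to the weight of a subset of $E$, then $t$ is the weight of a subset of $E$.*

*Proof.* Give $5W$ items a positive sign and the rest, of which there are at least $5W$, a negative sign. Maintain a pool, initially $E$, and proceed in rounds.

A round begins with $g$ equal to the greatest common divisor of the pool weights and with $U=\{0\}$. While some pool item has a signed weight $v$ for which $(U+v)\cap(-W,W]$ is not contained in $U$, add these points to $U$ and remove the item from the pool. Since $U$ contains only multiples of $g$, the round removes at most $2W/g$ items. Stop if the greatest common divisor of the pool is still $g$. Otherwise it has at least doubled, and a new round begins. Fewer than $4W$ items are removed in all, so the pool always contains both signs.

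Consider the final $g$ and $U$. Since both signs occur, every multiple $z$ of $g$ in $(-W,W]$ is a sum of signed pool weights, with repetition allowed. Order the terms by taking a positive one when the partial sum is at most 0 and a negative one otherwise. If the required sign runs out, the remaining terms lead monotonically to $z$. All partial sums lie in $(-W,W]$, and no pool item enlarges $U$, so $z\in U$. Consequently, if $u$ is the total weight of the negative items removed in the last round, then $u+z$ is the weight of a subset of the items removed in that round.

Only items removed in earlier rounds can have weights not divisible by $g$. So some set $E_0$ of these items has $a(E_0)\equiv t\pmod g$. The removed items weigh at most $4W^2$ in total, so $t-a(E_0)-u$ is a multiple of $g$ between 0 and the weight of the pool. A maximal subset of the pool that does not exceed this number leaves a remainder $z\in[0,W)$ divisible by $g$. Combining that subset, $E_0$, and a subset of weight $u+z$ from the last round gives weight $t$. $\square$

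Now fix an objective $c$. Lay the items along $[0,A]$ as intervals of length $a_j$, in nonincreasing order of $c_j/a_j$. Let $E$ consist of the items meeting $(b-5W^2,b+5W^2)$, so that $10W^2\le a(E)\le12W^2$. Let $g$ be given by Lemma 5.

Write the largest and smallest ratios $c_j/a_j$ in $E$ as $\theta+\eta$ and $\theta-\eta$, and put $\bar c_j=|c_j-\theta a_j|$. Then $\bar c_j\le\eta a_j$ in $E$ and $\bar c_j\ge\eta a_j$ outside $E$. Let $x^0$ choose the items preceding $E$ and the items of $E$ with $c_j\ge\theta a_j$. Then $|ax^0-b|\le6W^2$, and every binary $y$ satisfies
$$
(c-\theta a)y=(c-\theta a)x^0-\Gamma(y),\qquad\text{where}\quad \Gamma(y)=\sum_{j:\,y_j\ne x^0_j}\bar c_j. \tag{8}
$$
Put $\Delta=\min\{\Gamma(y):y\text{ binary},\ ay=b\}$. We call the items with $y_j\ne x_j^0$ the *changes* of $y$.

For each prime power $q>1$ dividing $g$, let $\rho(q)$ be the larger of $\eta$ and the $W$th smallest ratio $\bar c_j/a_j$ among the items with $q\nmid a_j$. The added unit items ensure that there are enough such items. List these prime powers as $q_1,\dots,q_m$ in nonincreasing order of $\rho$, breaking ties by increasing size. Note that $m\le\log W\le\ell$.

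Write $\rho_i=\rho(q_i)$ and $g_i=\operatorname{lcm}(q_1,\dots,q_i)$, so that $g_0=1$ and $g_m=g$. Since $\rho(p^k)\ge\rho(p^{k+1})$, each quotient $g_i/g_{i-1}$ is prime. For binary $y$ and $1\le i\le m$ define two indicators:

- $\mathrm{bad}_i(y)=1$ if $ay\not\equiv b\pmod{g_i}$;
- $\mathrm{big}_i(y)=1$ if the changes of $y$ with $g_i\nmid a_j$ have total weight greater than $R$.

The next lemma bounds what a vector can gain by violating a congruence, and shows that it loses much more by making many changes.

**Lemma 6** *If $y$ is binary and $ay\equiv b\pmod{M_\nu}$ for some $\nu$, then*
$$
\Gamma(y)-\Delta\ \ge\ W^2\sum_{i=1}^m\rho_i\big(2\ell\,\mathrm{big}_i(y)-\mathrm{bad}_i(y)\big).
$$

*Proof.* Any $g$ integers have a nonempty subfamily whose sum is divisible by $g$. We may therefore *trim* any binary vector: undo groups of its changes, preserving its weight modulo $g$, until fewer than $g$ changes remain. The remaining changes weigh at most $W^2$, and $\Gamma$ does not increase.

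We first show that, for binary $z$,
$$
az\equiv b\pmod g\quad\Longrightarrow\quad\Gamma(z)\ge\Delta-12W^2\eta. \tag{9}
$$
We may assume that $z$ is trimmed. Let $t$ be $b$ minus the weight of $z$ outside $E$. The items preceding $E$ weigh between $b+5W^2-a(E)$ and $b-5W^2$, so $4W^2\le t\le a(E)-4W^2$. Also $t$ is congruent modulo $g$ to the weight of $z$ in $E$. By Lemma 5, altering $z$ inside $E$ yields weight exactly $b$. This raises $\Gamma$ by at most $\eta a(E)\le12W^2\eta$, which proves (9).

We next show that every binary $z$ satisfies
$$
\Gamma(z)\ge\Delta-12W^2\eta-W^2\sum_i\rho_i\,\mathrm{bad}_i(z). \tag{10}
$$
If no index is bad, this is (9). Otherwise let $i$ be the least bad index, so that $g_{i-1}$ divides $b-az$. Call an item *cheap* if $\bar c_j\le\rho_ia_j$, and let $v_j=\pm a_j$ be the effect on $az$ of complementing $z_j$.

Starting from $U=\{0\}\subseteq\mathbb Z_g$, replace $U$ by $U\cup(U+v_j)$ as long as some unused cheap item $j$ enlarges it. Fewer than $W$ items are used. The final $U$ is invariant under translation by the unused cheap weights, so it contains all multiples of the greatest common divisor $g'$ of $g$ and these weights. For each $k\ge i$ there are at least $W$ cheap items with $q_k\nmid a_j$, and one of them is unused. Hence $q_k\nmid g'$ for all $k\ge i$, which means that $g'\mid g_{i-1}$.

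Thus $b-az\in U$, and complementing fewer than $W$ cheap items makes the weight congruent to $b$ modulo $g$. This raises $\Gamma$ by at most $W^2\rho_i$, so (9) gives (10).

Now consider $y$. If $ay=b$ and no index is big, the lemma asserts only that $\Gamma(y)\ge\Delta$, which is true. Otherwise let $z$ be obtained by trimming $y$. It has the same bad indices as $y$, so by (10) it suffices to prove
$$
\Gamma(y)-\Gamma(z)\ge12W^2\eta+2\ell W^2\sum_i\rho_i\,\mathrm{big}_i(y). \tag{11}
$$

If no index is big, then $ay\ne b$, and the changes of $y$ weigh at least $M_\nu-6W^2$. Those that lie outside $E$ and are undone weigh at least $M_\nu-19W^2\ge12W^2$. This gives (11).

Otherwise let $i$ be the least big index. An item outside $E$ with $g_i\nmid a_j$ and $\bar c_j/a_j<\rho_i$ has $q_k\nmid a_j$ and $\eta\le\bar c_j/a_j<\rho_k$ for some $k\le i$. By the definition of $\rho_k$, there are fewer than $W$ such items for each $k$. Discarding these items, the items of $E$, and the changes that survive trimming, we find undone changes with $\bar c_j\ge\rho_ia_j$ whose total weight is at least
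$$
R-(\ell+13)W^2\ge(12+2\ell^2)W^2 .
$$
Since $\rho_i\ge\eta$, $m\le\ell$, and $\rho_i$ is the largest $\rho$ of any big index, (11) follows. $\square$

**Theorem 2** *The polyhedron $\mathcal P$ has a formulation of size $(n+dW^2)(nW)^{o(1)}$, which can be written down in time polynomial in this bound. The $o(1)$ tends to zero as $nW\to\infty$, uniformly in the weights and the capacity.*

*Proof.* By the reductions at the start of this section it suffices to treat $(Q)$. Since $H>W$ is prime, $\gcd(w,M_\nu)\le2p_\nu=\ell^{O(1)}$. By (7), Lemma 4 and the count of edges in the order graph, the size of $(Q)$ is at most
$$
\ell^{O(1)}\,2^{O(\sqrt{\log 2n})}\sum_{w\in\mathcal W}\tau(w)\,(n_w+W^2).
$$
The divisor bound $\tau(w)\le W^{o(1)}$ gives the stated size, and every part of the system has been described explicitly.

We have seen that the projection of $(Q)$ contains $\mathcal Q$. Conversely, let $x$ be part of a solution of $(Q)$. Fix $c$, and use the notation introduced before Lemma 6.

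The order graph has a path from $\mathcal W=V_{g_0}$ through $V_{g_1},\dots,V_{g_m}$ to $\emptyset$. Apply Lemma 3 along this path with objective $c-\theta a$, once for each modulus. We obtain random binary vectors $Y^\nu$ with $aY^\nu\equiv b\pmod{M_\nu}$. By (8) and $ax=b$,
$$
cx\le\theta b+(c-\theta a)x^0-\mathbb E\,\Gamma(Y^\nu). \tag{12}
$$

We claim that, for all $i$ and $\nu$,
$$
\mathbb E\,\mathrm{bad}_i(Y^\nu)\le2\sum_{k=1}^\ell\mathbb E\,\mathrm{big}_i(Y^k). \tag{13}
$$
Fix $i$. Let $S^k$ and $s^0$ be the weights of $Y^k$ and $x^0$ in the classes outside $V_{g_i}$. Let $I$ be the set of integers in $[0,A]$ within distance $R$ of $s^0$, and let $I'=\{s\in I:s\not\equiv b\pmod{g_i}\}$. If $S^k\notin I$, then $\mathrm{big}_i(Y^k)=1$. If $\mathrm{bad}_i(Y^\nu)=1$, then $S^\nu\notin I$ or $S^\nu\in I'$. So (13) will follow from
$$
\Pr(S^\nu\in I')\le\sum_k\Pr(S^k\notin I). \tag{14}
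$$

Decompose the flow for $g_i$ into paths, and let $(t_0,\dots,t_\ell)$ be spelled by a random path. By constraint 3, the left side of (14) is at most the probability that $t_0=s\bmod 2H$ for some $s\in I'$. Suppose this happens. No path spells the word of $s$, so $t_k\not\equiv\lfloor s/H\rfloor\pmod{2p_k}$ for some $k\ge1$, although these two numbers have the same parity. Since $2R<H$, the function $\lfloor\cdot/H\rfloor$ takes at most two values on $I$, and they are consecutive. Hence $t_k$ is not letter $k$ of the word of any member of $I$. By constraint 3 again, this event has probability at most $\Pr(S^k\notin I)$. Summing over $k$ proves (14), and so (13).

Apply Lemma 6 to each $Y^\nu$, take expectations, and sum over $\nu$. By (13), $\sum_\nu(\mathbb E\,\Gamma(Y^\nu)-\Delta)\ge0$. So some $\nu$ has $\mathbb E\,\Gamma(Y^\nu)\ge\Delta$, and (12) and (8) give
$$
cx\le\theta b+(c-\theta a)x^0-\Delta=\max\{cy:y\in\mathcal Q\}.
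$$
Since $c$ was arbitrary, $x\in\mathcal Q$. $\square$

## 4 Projected Polyhedra

Use the formulation of Theorem 1 if $b\le W^2$ and that of Theorem 2 otherwise, and write it as $Gx+G'v\ge h$. The linear program that replaces Boyd's is
$$
(E)\qquad
\begin{array}{ll}
\min & \sum_j (t^1_j+t^2_j)\\
\text{s.t.} & x+t^1-t^2=\hat x\\
& Gx+G'v\ge h\\
& t^1\ge0,\quad t^2\ge0 .
\end{array}
$$
Its dual, with an extra variable $\sigma$ for the constant term, is
$$
(F)\qquad
\begin{array}{ll}
\max & \mu\hat x+\sigma\\
\text{s.t.} & \mu+\psi G=0,\quad \psi G'=0,\quad \sigma\le\psi h\\
& \psi\ge0,\quad -1\le\mu_j\le1 .
\end{array}
$$

**Theorem 3** *The programs (E) and (F) have size $(n+d\min\{b,W^2\})^{1+o(1)}$. For every $\hat x$, the feasible region of (E) projects onto $\mathcal P$ in the variables $x$, and the feasible region of (F) projects onto that of (D) in the variables $(\mu,\sigma)$. The programs (C), (D), (E) and (F) have the same optimal value.*

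*Proof.* The size follows from Theorems 1 and 2, since $nW\le(n+dW^2)^2$. The variables $t^1,t^2$ place no restriction on $x$. So (E) projects onto $\mathcal P$, and its value, like that of (C), is the $L^1$ distance from $\hat x$ to $\mathcal P$.

By linear programming duality, $\min\{-\mu x:x\in\mathcal P\}$ is the maximum of $\psi h$ over $\psi\ge0$ with $\psi G=-\mu$ and $\psi G'=0$. Thus $\mu x+\sigma\le0$ is valid for $\mathcal P$ exactly when some such $\psi$ has $\sigma\le\psi h$. This proves the second projection. Hence (F) and (D) have the same value, which equals that of (C) by duality. $\square$

If the optimal value is positive, any optimal solution of (F) displays a most violated normalized inequality $\mu x+\sigma\le0$. If it is zero, then $\hat x\in\mathcal P$. For rational $\hat x$, an optimal vector $y$ for (C) can also be recovered from (E), in time polynomial in the encoding length of (E), by the algorithmic form of Carathéodory's theorem ([15], Section 6.5).

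## 5 Conclusions

Both factors in the size $nb$ of Boyd's formulation can be reduced without giving up exactness or either projection property. Apart from an additive $n$ and subpolynomial factors, the number of items is replaced by the number of distinct weights, and the capacity by the smaller of $b$ and $W^2$.

The results are asymptotic. The recursion defining $\mathcal C_N$ has large constants, and no claim is made that the formulations are competitive on instances of practical size. It would be useful to know whether the factor $2^{O(\sqrt{\log 2n})}$ can be replaced by a power of $\log n$.

Two larger questions are not settled here. The first is the right exponent of $W$ in a formulation almost linear in $n$. It is positive by [21] and at most 3 by Theorem 2, and the algorithms of [9] and [17] suggest 2 as the next target. The second is Boyd's question of whether exact separation admits a pseudopolynomial algorithm that is purely combinatorial.
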